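# Sharp penalty rates for nonlinear complementarity systems with Hölder obstacles and for their distributed-boundary optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalty approximation of a double obstacle complementarity system with a nonhomogeneous potential operator of $p$-Laplace type, $1<p<\infty$, and mixed boundary conditions on a Lipschitz domain. Cen, Haddad, Nguyen and Zeng treated the convergence of states and minimal values without rates. For Hölder continuous obstacles $u_*\le0\le u^*$ and convex penalties of power type, we obtain explicit rates. First, we prove an energy estimate, uniform on bounded sets of distributed and boundary data in $L^{p'}$, and a maximum norm estimate for bounded data. Then we show, for the $p$-Laplacian, that the exponents cannot be improved when the penalty has exactly the assumed growth and the controlled boundary part has interior points. In the energy estimate this holds for the natural distance for every $p$, and for the $W^{1,p}$ norm if $p\ge2$. For merely continuous obstacles, convergence can be arbitrarily slow. Finally, we derive rates for the minimal values of distributed-boundary control problems with coercive costs that are locally Lipschitz in the state.

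**Keywords** Complementarity problem · Power penalty method · Hölder obstacle · Sharp convergence rate · Simultaneous optimal control problem

**Mathematics Subject Classification** 49J40 · 49J20 · 35J87 · 35J92 · 90C33

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz domain with outer normal $\nu$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, the first of which has positive surface measure. For $1<p<\infty$ and a vector field $a$ of $p$-Laplace type, we consider the following system.

**Problem 1** *Find $u$ and $\mu$ such that, with $Z:=-\operatorname{div}a(x,\nabla u)+g(x,u)-f+\mu$,*
$$
\begin{aligned}
&\mu\ge0,\quad u\le u^*,\quad \mu(u-u^*)=0&&\text{in }\Omega,\\
&Z\ge0,\quad u\ge u_*,\quad Z(u-u_*)=0&&\text{in }\Omega,\\
&u=0&&\text{on }\Gamma_1,\\
&-a(x,\nabla u)\cdot\nu=b&&\text{on }\Gamma_2,\\
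&-a(x,\nabla u)\cdot\nu\in\partial\phi(x,u)&&\text{on }\Gamma_3 .
\end{aligned}
$$

A penalty method replaces the constraints by a monotone term with a large weight $\lambda$. Its error has been estimated in several settings. Zhou-Wang-Yang [15] obtained rates for power penalties in semilinear parabolic problems. Duan-Wang-Zhou [8] proved convergence and error estimates for the Dirichlet case of Problem 1 with $p>N$. Chouly-Hild [5] treated unilateral contact under additional Sobolev regularity of the solution. For linear operators and $C^2$ obstacles the maximum norm error is of first order; see Du-Tang [7] for a recent account. Schiela-Wachsmuth [13] found sharp rates for distributed control of the classical obstacle problem.

Less is known for rough obstacles. Jakobsen [10] and Reisinger-Zhang [12] proved maximum norm bounds for viscosity solutions by regularizing the obstacle, and Howison-Reisinger-Witte [9] analysed kinked payoffs of American options. For the Laplacian with an $H^1$ obstacle, Alphonse-Wachsmuth [1] proved strong convergence of the states and a rate for the constraint violation.

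Our starting point is the work of Cen-Haddad-Nguyen-Zeng [4]. Their Theorems 10 and 20 concern the convergence of the penalized states of Problem 1, and of the minimal values when $(f,b)\in L^{p'}(\Omega)\times L^{p'}(\Gamma_2)$ is a control. They give no rate. A difficulty is that the multiplier may be a singular measure, either because the obstacles are rough or because the boundary control presses the state against them.

We assume that $u_*\le0\le u^*$ belong to $C^{0,\alpha}(\overline\Omega)$, $0<\alpha\le1$. We also assume that the potential of the penalty is at least a multiple of $\min\{t^m,t^n\}$ at distance $t$ from the constraint, where $1\le n\le m$. Put
$$
\begin{aligned}
\kappa_0&:=m+\min\Big\{\frac p\alpha-p,\ \frac N\alpha-1\Big\},\\
\kappa_1&:=\max_{k\in\{m,n\}}\Big\{k+(N-1)\Big(1-\frac kp\Big)_+\Big\},\qquad \kappa:=\max\{\kappa_0,\kappa_1\},
\end{aligned}\tag{1.1}
$$
and $\bar p:=\max\{p,2\}$. Under the hypotheses of Sect. 3, the contribution of this paper is threefold.

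First, Theorem 9 bounds the energy error by $C\lambda^{-1/\kappa}$ and the $W^{1,p}$ error by $C\lambda^{-1/(\bar p\kappa)}$, uniformly on bounded sets of controls. For bounded data it bounds the maximum norm error by $C\lambda^{-1/\kappa_0}$. No regularity of the solution or the multiplier is assumed, and the obstacles may touch. For $p=m=2$ the last exponent is $\alpha/2$, which is familiar from the viscosity theory. We have not found the general exponents (1.1) in the literature.

Second, Theorem 11 shows that $\kappa_0$ is forced by the obstacles and $\kappa_1$ by the boundary control. It requires matching upper growth of the penalty and, for $\kappa_1$, interior points of $\Gamma_2$. For $p<2$ the energy estimate is shown to be sharp in the natural distance, and we do not determine the best exponent in the $W^{1,p}$ norm. The theorem also shows that continuity of the obstacles yields no rate at all.

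Third, Theorem 14 gives the rate $\lambda^{-1/(\bar p\kappa)}$ for the minimal values of coercive costs that are locally Lipschitz in the state. Under the conditions just named, it is optimal in this class for $p\ge2$. For tracking costs, with bounded fixed data and a strong monotonicity condition, Theorem 15 raises the rate to $\lambda^{-1/\kappa_0}$ without control constraints.

We borrow the regularization of the obstacle from [10, 12], the level set method from Stampacchia [14], and truncation arguments from Brezis-Strauss [3] and Boccardo-Gallouët [2]. One of our examples is inspired by the perforated domains of Cioranescu-Murat [6].

The paper is organized as follows. Section 2 collects notation and gives the weak formulation. Section 3 proves the rates and their optimality. Section 4 treats the control problems.

## 2 Mathematical prerequisites

We write $\|\cdot\|_{r,D}$ for the norm of $L^r(D)$ and omit $D$ when $D=\Omega$. Further, $r'$ is the conjugate exponent, $t_+:=\max\{t,0\}$, and $T_kt:=\max\{-k,\min\{t,k\}\}$. The letters $c,C$ denote positive constants independent of $\lambda$. Let
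$$
V:=\{v\in W^{1,p}(\Omega): v=0\text{ on }\Gamma_1\},\qquad K:=\{v\in V:u_*\le v\le u^*\text{ a.e.}\}.
$$
By Poincaré's inequality we may use the norm $\|v\|_V:=\|\nabla v\|_p$. Controls are pairs $q=(f,b)$ in $\Lambda:=L^{p'}(\Omega)\times L^{p'}(\Gamma_2)$. We regard them as functions on $\Omega\cup\Gamma_2$, which defines $\|q\|_\Lambda$, $\|q\|_1$, $\|q\|_\infty$ and $T_kq$.

We use the Sobolev, trace, Gagliardo-Nirenberg and Morrey inequalities (see [11]), combined with Poincaré's inequality:
$$
\|z\|_{N'}+\|z\|_{1,\Gamma}\le C\|\nabla z\|_1\qquad(z\in W^{1,1}(\Omega),\ z=0\text{ on }\Gamma_1),\tag{2.1}
$$
$$
\|z\|_p\le C\|z\|_V^{1-\vartheta}\|z\|_k^{\vartheta},\quad \vartheta=\frac{kp}{N(p-k)+kp}\qquad(z\in V,\ 1\le k<p),\tag{2.2}
$$
$$
|z(x)-z(x')|\le C|x-x'|^{1-N/p}\|z\|_V\qquad(z\in V,\ p>N).\tag{2.3}
$$
The natural distance for operators of $p$-Laplace type is
$$
\mathcal D(v,y):=\int_\Omega(|\nabla v|+|\nabla y|)^{p-2}|\nabla v-\nabla y|^2dx .
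$$
On bounded subsets of $V$ it satisfies
$$
\|v-y\|_V^{\bar p}\le C\,\mathcal D(v,y).\tag{2.4}
$$
This is immediate for $p\ge2$ and follows from Hölder's inequality for $p<2$.

We now give the weak formulation; the precise hypotheses follow in Sect. 3. Suppose that $a=\nabla_\xi W$, let $g_0:=g(\cdot,0)$, and choose $\phi_0(x)\in\partial\phi(x,0)$. Define
$$
\begin{aligned}
\langle Av,y\rangle&:=\int_\Omega a(x,\nabla v)\cdot\nabla y\,dx,\\
\Phi(v)&:=\int_\Omega\int_0^{v(x)}(g(x,s)-g_0(x))\,ds\,dx+\int_{\Gamma_3}\big(\phi(x,v)-\phi(x,0)-\phi_0v\big)\,d\Gamma,\\
\ell(v)&:=\int_\Omega(f-g_0)v\,dx-\int_{\Gamma_2}bv\,d\Gamma-\int_{\Gamma_3}\phi_0v\,d\Gamma,\\
J(v)&:=\int_\Omega W(x,\nabla v)\,dx+\Phi(v)-\ell(v).
\end{aligned}
$$
The integrands of $\Phi$ are convex, nonnegative and zero at the origin. The value $\Phi(v)=+\infty$ is allowed.

**Problem 2** *Find $u\in K$ minimizing $J$ over $K$.*

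By convexity, a solution of the mixed variational inequality [4, (2.8)], which is the weak form of Problem 1, solves Problem 2.

We write $v\preceq y$ if $v(x)$ lies between $0$ and $y(x)$ a.e. This means $v_+\le y_+$ and $(-v)_+\le(-y)_+$, so the relation passes to traces. In particular, $v\in W^{1,p}(\Omega)$ and $v\preceq y\in V$ imply $v\in V$. Convexity of the integrands gives
$$
\Phi(v)\le\Phi(y)\quad\text{if }v\preceq y,\tag{2.5}
$$
$$
\Phi(y-z)+\Phi(y'+z)\le\Phi(y)+\Phi(y')\quad\text{if }z\preceq y-y'.\tag{2.6}
$$

## 3 Sharp convergence rates for nonlinear complementarity problems

In this section we introduce the penalized problem, estimate its error, and prove that the exponents are optimal. We impose the following hypotheses.

$\underline{H(a)}$: $a=\nabla_\xi W$, where $W$ is measurable in $x$ and $C^1$ in $\xi$, with $W(x,0)=0$ and $a(x,0)=0$. There are $c_1,c_2>0$ such that, for a.e. $x$ and all $\xi,\xi'$,
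$$
(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge c_1(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2,\qquad |a(x,\xi)|\le c_2(1+|\xi|^{p-1}).
$$

$\underline{H(g)}$: $g$ is a Carathéodory function, nondecreasing in its second variable, and $g_0\in L^{p'}(\Omega)$.

$\underline{H(\phi)}$: $\phi:\Gamma_3\times\mathbb R\to\mathbb R$ is measurable in $x$ and convex in its second variable, and $\phi_0\in L^{p'}(\Gamma_3)$.

$\underline{H(0)}$: $u_*,u^*\in C^{0,\alpha}(\overline\Omega)$ for some $\alpha\in(0,1]$, and $u_*\le0\le u^*$.

$\underline{H(\Theta)}$: $\Theta_\pm:[0,\infty)\to[0,\infty)$ are convex and vanish at $0$. For some $c_3>0$ and $1\le n\le m$,
$$
\Theta_\pm(t)\ge\Theta(t):=c_3\min\{t^m,t^n\}\qquad(t\ge0).
$$

***Remark 3*** Every operator admitted in [4] satisfies $H(a)$. In the notation used there, take $W(x,\xi)=\int_0^{|\xi|}a_0(x,t)t\,dt$, integrate condition $H(a)$(iii) of [4] along a segment, and use [4, Lemma 5(ii)]. We need no continuity of $a$ in $x$, and no growth or coercivity of $g$. What we add to the assumptions of [4] is Hölder continuity of the obstacles and the integrability of $g_0,\phi_0$. Note that $H(a)$ implies $c|\xi|^p\le W(x,\xi)\le C(1+|\xi|^p)$.

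The penalty functional is
$$
\mathcal P(v):=\int_\Omega\Big[\Theta_+\big((v-u^*)_+\big)+\Theta_-\big((u_*-v)_+\big)\Big]dx .
$$
Since $u_*\le0\le u^*$, it also satisfies (2.5) and (2.6). By convexity,
$$
\Theta_\pm(s+t)\ge\Theta_\pm(s)+\Theta_\pm(t)\qquad(s,t\ge0).\tag{3.1}
$$

**Problem 4** *Given $\lambda>0$, find $u_\lambda\in V$ minimizing $J_\lambda:=J+\lambda\mathcal P$ over $V$.*

We identify Problem 2 with the case $\lambda=\infty$, reading $\infty\cdot\mathcal P$ as the indicator function of $K$.

***Example 5*** (i) The usual power penalty has $\Theta_\pm(t)=t^m/m$ and $n=m$.

(ii) The penalty $\theta_\varepsilon$ of [4, (3.6)], with fixed $\varepsilon>0$ and $\delta\ge1$, corresponds to
$$
\Theta_\pm'(t)=(t^{1/p'}+\varepsilon)^{1/\delta}\mp\varepsilon^{1/\delta}\qquad(t>0).
$$
Thus $H(\Theta)$ holds with $m=1+1/p'$ and $n=1+1/(p'\delta)$, and moreover $\Theta_+\le C\Theta$. By convexity, any solution of the penalized problem [4, Problem 9] solves Problem 4.

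A small correction to [4] is needed here. The function $\theta_\varepsilon$ jumps by $2\varepsilon^{1/\delta}$ at the lower obstacle, so [4, Problem 9] can be unsolvable. For instance, let $\Gamma_1=\Gamma$, $u_*=0$, $f=-1$, $g(x,s)=|s|^{p-2}s$ and $2\lambda\varepsilon^{1/\delta}\ge1$. Testing the equation with a solution shows that this solution is zero, but zero does not satisfy the equation. Problem 4 fills in the jump.

In the next three lemmas the obstacles need only be measurable with $u_*\le0\le u^*$. The remaining hypotheses are in force, and constants are uniform for $\|q\|_\Lambda\le R$.

**Lemma 6** *For $0<\lambda\le\infty$, Problem 4 has a unique solution $u_\lambda=:S_\lambda q$. It satisfies $\|u_\lambda\|_V\le C$ and is characterized by*
$$
\langle Au_\lambda,u_\lambda-v\rangle+(\Phi+\lambda\mathcal P)(u_\lambda)-(\Phi+\lambda\mathcal P)(v)\le\ell(u_\lambda-v)\qquad(v\in V).\tag{3.2}
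$$
*Write $u=Sq:=S_\infty q$. For $\lambda<\infty$, the energy error $\mathcal G_\lambda:=J(u)-J_\lambda(u_\lambda)$ satisfies*
$$
\mathcal D(u_\lambda,u)\le C\mathcal G_\lambda,\qquad\lambda\mathcal P(u_\lambda)\le2\mathcal G_{\lambda/2}.\tag{3.3}
$$

***Proof*** The functional $J_\lambda$ is strictly convex and lower semicontinuous, with $J_\lambda(0)=0$ and $J_\lambda(v)\ge c\|v\|_V^p-C\|v\|_V$. This gives existence, uniqueness and the bound, and (3.2) is the optimality condition. Since $J_\lambda(u)=J(u)$, taking $v=u$ in (3.2) gives
$$
\mathcal G_\lambda\ge\int_\Omega\big[W(x,\nabla u)-W(x,\nabla u_\lambda)-a(x,\nabla u_\lambda)\cdot\nabla(u-u_\lambda)\big]dx\ge c\,\mathcal D(u_\lambda,u).
$$
The last step is $H(a)$ integrated along the segment from $\nabla u_\lambda$ to $\nabla u$. Finally,
$$
J(u)-\mathcal G_{\lambda/2}\le J_{\lambda/2}(u_\lambda)\le J(u)-\tfrac\lambda2\mathcal P(u_\lambda).\qquad\square
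$$

The exponent $\kappa_1$ comes from the following inequality.

**Lemma 7** *For each $\eta>0$ there is $C_\eta$ such that, for all $z\in V$ and $1\le\lambda<\infty$,*
$$
\|z\|_p+\|z\|_{p,\Gamma}\le\eta\Big(\|z\|_V^p+\lambda\int_\Omega\Theta(|z|)\,dx\Big)+C_\eta\lambda^{-1/\kappa_1}.
$$

***Proof*** Denote the left side by $X(z)$. For $k\ge1$ put $\varkappa:=k+(N-1)(1-k/p)_+$ and $E:=\|z\|_V^p+\lambda\|z\|_k^k$, and suppose that $E<\infty$. We claim that, for some $\tau=\tau(k)\in(0,1)$,
$$
X(z)\le CE^{1-\tau}\lambda^{-\tau/\varkappa}.\tag{3.4}
$$

Let $k<p$. Applying (2.1) to $|z|^p$ gives $X(z)^p\le C\|z\|_V\|z\|_p^{p-1}$. With $\gamma:=(p-1)/(N(p-k)+kp)$, inequality (2.2) yields
$$
X(z)\le C\|z\|_V^{1-k\gamma}\|z\|_k^{k\gamma}\le CE^{(1-k\gamma)/p+\gamma}\lambda^{-\gamma}.
$$
This is (3.4) with $\tau=1/p'-\gamma(1-k/p)=\gamma\varkappa$.

Let $k\ge p$ and $s:=1+k/p'\in[p,k]$. Applying (2.1) to $|z|^s$ gives
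$$
X(z)^s\le C\|z\|_V\|z\|_k^{k/p'}\le CE\lambda^{-1/p'}.
$$
This is (3.4) with $\tau=1-1/s$.

Now split $z$ into $z_1:=T_1z$ and $z_2:=z-z_1$. We have $|\nabla z_i|\le|\nabla z|$, and both $c_3|z_1|^m$ and $c_3|z_2|^n$ are at most $\Theta(|z|)$. Apply (3.4) to $z_1$ with $k=m$ and to $z_2$ with $k=n$, and use Young's inequality. $\square$

Let $w:=(u_\lambda-u^*)_++(u_*-u_\lambda)_+$ be the constraint violation, and put
$$
\alpha_0:=\frac{p-N}{p-1}.
$$
Then $\kappa_0=m-1+N/\alpha$ if $\alpha\le\alpha_0$, and $\kappa_0=m+p/\alpha-p$ if $\alpha\ge\alpha_0$.

**Lemma 8** *For $0<\lambda<\infty$ the following hold.*

(i) *$\lambda\Theta(k)\,|\{w\ge k\}|\le Ck$ for all $k>0$.*

(ii) *If $p>N$, then $\|u_\lambda\|_{C^{0,\alpha_0}(\overline\Omega)}\le C$.*

(iii) *$\mathcal G_\lambda\le C\|w\|_\infty$ and $\|u_\lambda-u\|_\infty\le\|w\|_\infty$.*

***Proof*** By (3.2) and (2.5),
$$
\langle Au_\lambda,z\rangle+\lambda\big(\mathcal P(u_\lambda)-\mathcal P(u_\lambda-z)\big)\le\ell(z)\qquad(z\in V,\ z\preceq u_\lambda).\tag{3.5}
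$$
The penalty difference has a nonnegative integrand. Also $|\ell(z)|\le C\|z\|_\infty$.

(i) Take $z=T_ku_\lambda$. Then $\langle Au_\lambda,z\rangle\ge0$, and the violation of $u_\lambda-z$ is $(w-k)_+$. By (3.1), the penalty integrand in (3.5) is at least $\Theta(k)$ on $\{w\ge k\}$.

(ii) By (2.3), $u_\lambda$ is continuous and uniformly bounded. Suppose that $s:=u_\lambda(x')_+<t:=u_\lambda(x)_+$, and take $z=\min\{(u_\lambda-s)_+,t-s\}$. Then (3.5) gives $\|z\|_V^p\le C(t-s)$, so (2.3) yields
$$
t-s\le C|x-x'|^{1-N/p}(t-s)^{1/p}.
$$
Hence $t-s\le C|x-x'|^{\alpha_0}$. The negative part is treated in the same way.

(iii) Assume that $M:=\|w\|_\infty<\infty$. The function $v:=u_\lambda-T_Mu_\lambda$ belongs to $K$ and satisfies $v\preceq u_\lambda$. Its gradient is a.e. either $0$ or $\nabla u_\lambda$. Therefore $J(u)\le J(v)\le J(u_\lambda)+CM$, which is the first bound.

Next let $z:=(u_\lambda-u-M)_+$. Then $u+z=\max\{u,u_\lambda-M\}\in K$. Since $u_\lambda-z$ lies between $u\in K$ and $u_\lambda$, we have $\mathcal P(u_\lambda-z)\le\mathcal P(u_\lambda)$. Test (3.2) for $u_\lambda$ with $u_\lambda-z$ and for $u$ with $u+z$. Adding and using (2.6) gives $\langle Au_\lambda-Au,z\rangle\le0$, so $z=0$. Symmetrically, $u-u_\lambda\le M$. $\square$

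We can now state the main result.

**Theorem 9** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$ and $H(\Theta)$, and let $R>0$. There are $C,\lambda_0$ such that the following hold for $\lambda_0\le\lambda<\infty$.*

(i) *If $\|q\|_\Lambda\le R$, then*
$$
\|u_\lambda-u\|_V^{\bar p}+\mathcal D(u_\lambda,u)+\lambda\mathcal P(u_\lambda)+\mathcal G_\lambda\le C\lambda^{-1/\kappa}.\tag{3.6}
$$

(ii) *If $g_0,\phi_0$ are bounded and $\|q\|_\infty\le R$, then (3.6) holds with $\kappa_0$ in place of $\kappa$, and*
$$
\|u_\lambda-u\|_\infty\le C\lambda^{-1/\kappa_0}.\tag{3.7}
$$

*The constants depend on the obstacles only through $\alpha$ and a bound for their Hölder seminorms.*

***Proof*** By (2.4) and (3.3), for (i) it suffices to bound $\mathcal G_\lambda$. By Lemma 8(iii), for (ii) it suffices to prove $\|w\|_\infty\le C\lambda^{-1/\kappa_0}$.

*Step 1: both assertions for $\alpha\le\alpha_0$.* Here $p>N$. By Lemma 8(ii), $w$ is bounded in $C^{0,\alpha}(\overline\Omega)$. Suppose that $M:=\max w>0$. Then $w\ge M/2$ on the intersection of $\Omega$ with a ball of radius $cM^{1/\alpha}$ centred in $\overline\Omega$. This set has measure at least $cM^{N/\alpha}$. Since $M\le C$, Lemma 8(i) gives $\lambda M^{m+N/\alpha}\le CM$, that is, $M\le C\lambda^{-1/\kappa_0}$. Only $\|q\|_\Lambda\le R$ was used, so Lemma 8(iii) proves (i) and (ii).

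*Step 2: regularization for $\alpha>\alpha_0$.* Let $c_0\ge1$ bound the Hölder seminorms of the obstacles. Put
$$
h:=C_0\lambda^{-1/\kappa_0},\qquad Q:=c_0^{1/\alpha}h^{1-1/\alpha},
$$
where $C_0$ is fixed below and $\lambda\ge1$ is so large that $h\le1$. Then $Q\ge1$ and
$$
\lambda\Theta(h)=c_3C_0^{\kappa_0}c_0^{-p/\alpha}Q^p.\tag{3.8}
$$
We have $c_0t^\alpha\le h+Qt$ for all $t\ge0$. Hence the $Q$-Lipschitz functions
$$
\psi_+(x):=2h+\min_{x'\in\overline\Omega}\{u^*(x')+Q|x-x'|\},\qquad
\psi_-(x):=-2h+\max_{x'\in\overline\Omega}\{u_*(x')-Q|x-x'|\}
$$
satisfy $u^*+h\le\psi_+\le u^*+2h$ and $u_*-2h\le\psi_-\le u_*-h$.

*Step 3: proof of (i) for $\alpha>\alpha_0$.* We cut $u_\lambda$ off at $\psi_\pm$ and then move it towards zero by $2h$:
$$
y:=\max\{\psi_-,\min\{u_\lambda,\psi_+\}\},\qquad z:=u_\lambda-y,\qquad v:=y-T_{2h}y.
$$
Because $u_*\le0\le u^*$, we have $v\preceq y\preceq u_\lambda$ and $v\in K$. Moreover $W(x,\nabla v)\le W(x,\nabla y)$ a.e.

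Outside $E:=\{z\ne0\}$, the gradients of $y$ and $u_\lambda$ agree a.e. On $E$ we have $|\nabla y|\le Q$ and $w\ge|z|+h$. Consequently, using (3.1),
$$
\int_\Omega\big[W(x,\nabla v)-W(x,\nabla u_\lambda)\big]dx\le C_1Q^p|E|-c\|z\|_V^p,\qquad
\mathcal P(u_\lambda)\ge\Theta(h)|E|+\int_\Omega\Theta(|z|)\,dx,
$$
where $C_1\ge1$ depends only on $p,c_1,c_2$. Since $\Phi(v)\le\Phi(u_\lambda)$ and $u_\lambda-v=z+T_{2h}y$, it follows that
$$
\begin{aligned}
\mathcal G_\lambda&\le J(v)-J_\lambda(u_\lambda)\\
&\le Ch+\int_E\big(C_1Q^p-\lambda\Theta(h)\big)dx+\ell(z)-c\|z\|_V^p-\lambda\int_\Omega\Theta(|z|)\,dx.
\end{aligned}\tag{3.9}
$$
By (3.8), we can fix $C_0$ so that $\lambda\Theta(h)\ge C_1Q^p$. The integral over $E$ is then nonpositive. As $\ell(z)\le C(\|z\|_p+\|z\|_{p,\Gamma})$, Lemma 7 bounds the sum of the last three terms by $C\lambda^{-1/\kappa_1}$. This proves (i).

*Step 4: proof of (ii) for $\alpha>\alpha_0$.* Let $\psi\ge\psi_+$ be any $2Q$-Lipschitz function. For $k\ge0$ put
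$$
z_k:=(u_\lambda-\psi-k)_+,\qquad E_k:=\{z_k>0\},\qquad I(k):=\int_\Omega z_k\,dx.
$$
We use (3.5) with $z=z_k$ and estimate its three terms. By $H(a)$ and Young's inequality,
$$
\langle Au_\lambda,z_k\rangle\ge c\|z_k\|_V^p-CQ^p|E_k|.
$$
On $E_k$ the function $u_\lambda-z_k$ still exceeds $u^*$ by at least $h$. By convexity, the penalty term is at least $\lambda\Theta(h)h^{-1}I(k)\ge Q^ph^{-1}I(k)$. Since the data are bounded, (2.1) gives, for every $\eta>0$,
$$
\ell(z_k)\le C\|\nabla z_k\|_1\le\eta\|z_k\|_V^p+C_\eta|E_k|.
$$
Altogether, $\|z_k\|_V^p+Q^ph^{-1}I(k)\le CQ^p|E_k|$. By Hölder's inequality and (2.1),
$$
I(k)\le Ch|E_k|,\qquad I(k)\le C|E_k|^{1/N}\|\nabla z_k\|_1\le CQ|E_k|^{1+1/N}.\tag{3.10}
$$

Now $I'(k)=-|E_k|$ a.e. The second inequality in (3.10) thus gives $(I^{1/(N+1)})'\le-cQ^{-N/(N+1)}$ as long as $I>0$. Hence $I$ vanishes beyond $k+CQ|E_k|^{1/N}$. The first inequality gives $|E_k|\le I(0)/k\le Ch|E_0|/k$. Therefore
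$$
u_\lambda-\psi\le k+CQ\big(h|E_0|/k\big)^{1/N}\quad\text{a.e., for every }k>0.\tag{3.11}
$$

With $\psi=\psi_+$, this shows that $M:=\|(u_\lambda-\psi_+)_+\|_\infty$ is finite. Next take $\psi=\psi_++Q|\cdot-x_0|$ with $x_0\in\Omega$. Up to a null set, $E_0$ now lies in the ball $B(x_0,M/Q)$. So (3.11) becomes
$$
u_\lambda(x)-\psi_+(x)\le Q|x-x_0|+k+C_2M(h/k)^{1/N}\quad\text{for a.e. }x.
$$
Choose $k=(2C_2)^Nh$ and let $x_0$ run through a countable dense set. We obtain $M\le k+M/2$, and thus $u_\lambda-u^*\le Ch$. The lower obstacle is symmetric, so $\|w\|_\infty\le Ch$. $\square$

***Remark 10*** Step 3 also covers obstacles $u_*\le0\le u^*$ in $W^{1,r}(\Omega)$, $p<r<\infty$, which may be discontinuous. Take $\psi_+=u^*+h$, $\psi_-=u_*-h$ and $Q(x)=1+|\nabla u_*|+|\nabla u^*|$. The integral over $E$ in (3.9) is then at most $C(\lambda h^m)^{1-r/p}$. Balancing this with $h$ gives (3.6) with $\kappa$ replaced by $\max\{m+p/(r-p),\kappa_1\}$.

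To state lower bounds for both error measures at once, put
$$
\mathcal E_\lambda(q):=\min\big\{\mathcal D(S_\lambda q,Sq),\ \|S_\lambda q-Sq\|_V^p\big\}.
$$

**Theorem 11** *Let $a(\xi)=|\xi|^{p-2}\xi$, $g=0$, $\phi=0$ and $u_*=0$. Assume $H(\Theta)$ and $\Theta_+\le C\Theta$. Let $\sigma$ be any positive function with $\sigma(\lambda)\to0$ as $\lambda\to\infty$.*

(i) *If $\Gamma_2$ has an interior point relative to $\Gamma$ and $u^*=0$, then, for all large $\lambda$,*
$$
\sup_{\|q\|_\Lambda\le1}\mathcal E_\lambda(q)\ge c\lambda^{-1/\kappa_1}.
$$

(ii) *For each $\alpha\in(0,1]$ there are $0\le u^*\in C^{0,\alpha}(\overline\Omega)$, $q=(f,0)$ with $f\in L^\infty(\Omega)$, and $\lambda_j\to\infty$ such that*
$$
\mathcal E_{\lambda_j}(q)\ge\sigma(\lambda_j)\lambda_j^{-1/\kappa_0},\qquad
\sup_{0\le t\le1}\|S_{\lambda_j}(tq)-S(tq)\|_1\ge c\,\sigma(\lambda_j)\lambda_j^{-1/\kappa_0}.
$$

(iii) *There are $0\le u^*\in C(\overline\Omega)$ and $q=(f,0)$ with $f\in L^\infty(\Omega)$ such that $\|S_\lambda q-Sq\|_V\ge\sigma(\lambda)$ for all large $\lambda$.*

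***Proof*** (i) Here $K=\{0\}$, so $\mathcal E_\lambda(q)=\|u_\lambda\|_V^p$. Choose $x_0\in\Gamma$ and $s_0>0$ with $\Gamma\cap B(x_0,3s_0)\subset\Gamma_2$. Let $k\in\{m,n\}$ attain the maximum defining $\kappa_1$, and put $r:=\lambda^{-1/\kappa_1}$. Set $s:=r$ if $k<p$ and $s:=s_0$ otherwise. For large $\lambda$, let
$$
F:=\Gamma\cap B(x_0,s),\qquad f:=0,\qquad b:=-|F|^{-1/p'}\mathbf 1_F ,
$$
where the surface measure $|F|$ is comparable to $s^{N-1}$. Then $\|q\|_\Lambda=1$, and $u_\lambda\ge0$ because $J_\lambda(v_+)\le J_\lambda(v)$.

For $M\ge1$ and $0<\eta<1$, consider
$$
y:=Mrs^{-(N-1)/p}\Big(1-\frac{\operatorname{dist}(x,F)}{\eta r}\Big)_+\in V.
$$
Its support has measure at most $C\eta rs^{N-1}$. Since $\Theta(t)\le c_3t^k$ and $\lambda r^ks^{(N-1)(1-k/p)}\le C$, we have
$$
\ell(y)\ge cMr,\qquad\lambda\int_\Omega\Theta(y)\,dx\le CM^k\eta r,\qquad\|y\|_V^p\le C_{M,\eta}\,r.
$$
Also $\Theta_+(t+t')\le C(\Theta(t)+\Theta(t'))$, and $\lambda\mathcal P(u_\lambda)\le Cr$ by Theorem 9(i) with $\alpha=1$, for which $\kappa=\kappa_1$. Taking $v=u_\lambda+y$ in (3.2), we get
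$$
\langle Au_\lambda,y\rangle\ge\ell(y)-\lambda\mathcal P(u_\lambda+y)\ge(cM-C-CM^k\eta)r.
$$
Fix $M$ large and then $\eta$ small, so that the right side is at least $r$. Hölder's inequality gives $\|u_\lambda\|_V^p\ge cr$.

(ii) *Step 1: explicit solutions.* Assume that $B(0,3s)\subset\Omega$ with $s\le1$. Let $\psi_0\ge0$ be radial, equal to $1/\alpha$ on $B(0,s)$ and zero outside $B(0,2s)$, with $|\psi_0'|^{p-2}\psi_0'\in C_c^\infty(s,2s)$. Then $f_0:=-\Delta_p\psi_0$ is bounded.

A *cell* is a ball $B(x_0,d)\subset B(0,s)$ together with an inner radius $\rho\in(0,d)$. For $p>N$ we also allow $\rho=0$. Let $\chi$ be the continuous function of $t=|x-x_0|$ which vanishes for $t\ge d$, is constant for $t\le\rho$, and satisfies
$$
-\chi'(t)=\Big(\frac{d^N-t^N}{Nt^{N-1}}\Big)^{1/(p-1)}\qquad(\rho<t<d).
$$
Let $D:=\{\rho<|x-x_0|<d\}$. Let $\mu_D$ be the uniform measure of mass $|D|$ on the inner sphere, which is a point mass if $\rho=0$. Integration by parts gives
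$$
\int_\Omega a(\nabla\chi)\cdot\nabla v\,dx=\int v\,d\mu_D-\int_Dv\,dx\qquad(v\in V).
$$
In particular, $\|\chi\|_V^p\le|D|\max\chi$.

We use countable families of disjoint cells satisfying
$$
|\chi_i'(t)|\le t^{\alpha-1}.\tag{3.12}
$$
Then $\psi:=\psi_0-\sum_i\chi_i$ is nonnegative, belongs to $V$, and is bounded in $C^{0,\alpha}(\overline\Omega)$ independently of the family. With $f:=f_0+\sum_i\mathbf 1_{D_i}$ and $\mu:=\sum_i\mu_{D_i}$,
$$
\langle A\psi,v\rangle=\int_\Omega fv\,dx-\int v\,d\mu\qquad(v\in V).\tag{3.13}
$$
Let $u^*\ge\psi$ be continuous and equal to $\psi$ on the inner spheres. Every $v\in K$ has trace at most $\psi$ on those spheres. Hence (3.13) shows that $Sq=\psi$ for $q=(f,0)$.

*Step 2: a criterion.* Let $\zeta\in V$ satisfy $0\le\zeta\le1$ and vanish outside a set $U$. Suppose that $u_\lambda-\psi\le t$ on $U$, where $t>0$. Test (3.2) with $u_\lambda+t\zeta$. The lower penalty does not increase, and the upper violation of this function on $U$ is at most $(\psi+2t-u^*)_+$. With (3.13), this gives
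$$
\langle Au_\lambda-A\psi,\zeta\rangle\ge\int\zeta\,d\mu-C\lambda t^{m-1}\big|U\cap\{u^*<\psi+2t\}\big|.\tag{3.14}
$$
Suppose further that, for some $h,c_*>0$,
$$
\langle Au_\lambda-A\psi,\zeta\rangle\ge c_*,\qquad\|\zeta\|_V^p\le Ch^{1-p},\qquad\int_U|\nabla\psi|^pdx\le Ch.\tag{3.15}
$$
We claim that $\mathcal E_\lambda(q)\ge ch$, where $c$ depends only on $p$ and the constants in (3.15).

Indeed, Hölder's inequality gives $\int_U|a(\nabla u_\lambda)-a(\nabla\psi)|^{p'}dx\ge ch$. For each $\eta>0$,
$$
|a(\xi)-a(\xi')|^{p'}\le\eta|\xi'|^p+C_\eta\min\big\{|\xi-\xi'|^p,\ (|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2\big\}.
$$
This follows from homogeneity and continuity when $|\xi-\xi'|$ is at most a small multiple of $|\xi'|$. Otherwise it holds because $|\xi-\xi'|$ is comparable to $|\xi|+|\xi'|$. Integrating over $U$ with $\eta$ small proves the claim.

*Step 3: the case $\alpha\ge\alpha_0$.* Put $\beta:=N-p+\alpha(p-1)\in[0,N-1]$. Fix disjoint balls $B_j\subset B(0,s)$ with radii $s_j$. For a small $\rho=\rho_j$, to be chosen last, let $d:=\frac12s_j\rho^{\beta/N}$, so that $d\ge4\rho$. Place in $B_j$ disjoint cells with radii $\rho,d$, their number being comparable to $\rho^{-\beta}$. Since $d^N\le\rho^\beta$, condition (3.12) holds.

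Take all these cells together and let $u^*:=\psi$. By Theorem 9(ii), (3.14) holds with $t=C\lambda^{-1/\kappa_0}$ for $\lambda\ge\lambda_0$. Here $C$ and $\lambda_0$ do not depend on the choice of the radii $\rho_j$.

Fix $j$ and set $h:=\rho^\alpha$. Let $U$ be the union of the balls of radius $2\rho$ about the centres of the cells in $B_j$. Let $\zeta=1$ on the concentric balls of radius $\rho$, with $|\nabla\zeta|\le1/\rho$. Then
$$
\int\zeta\,d\mu\ge cs_j^N,\qquad|U|\le C\rho^{N-\beta}=Ch^{\kappa_0-m+1}.
$$
As $|\nabla\psi|\le\rho^{\alpha-1}$ on $U$, the last two inequalities in (3.15) hold. The subtracted term in (3.14) is at most
$$
C(\lambda h^{\kappa_0})^{1-(m-1)/\kappa_0}.
$$
So the first inequality in (3.15) holds for $\lambda_j:=\epsilon_jh^{-\kappa_0}$, provided $\lambda_j\ge\lambda_0$, with $\epsilon_j$ and $c_*$ depending only on $s_j$.

Thus $\mathcal E_{\lambda_j}(q)\ge c_j'\lambda_j^{-1/\kappa_0}$, where $c_j'>0$ is independent of all the radii $\rho_i$. We finally choose $\rho_j$ so small that $\lambda_j\ge\max\{j,\lambda_0\}$ and $\sigma(\lambda_j)\le c_j'$.

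*Step 4: the case $\alpha<\alpha_0$.* Use the single cell $B(0,s)$ with $\rho=0$. Then $|\chi'(t)|\le t^{\alpha_0-1}$, so (3.12) holds and $\psi\in C^{0,\alpha_0}(\overline\Omega)$. Choose $R_j\downarrow0$ with $R_1<s/2$ and $2R_{j+1}\le R_j^{\alpha_0/\alpha}$. Put
$$
F:=\{0\}\cup\bigcup_j\{R_j\le|x|\le2R_j\},\qquad u^*:=\psi+\operatorname{dist}(\cdot,F)^\alpha.
$$
Let $h:=R_j^{\alpha_0}$ and $\lambda=\lambda_j:=\epsilon h^{-\kappa_0}$, with $\epsilon>0$ fixed below. By Lemma 8(i),
$$
|\{w\ge h\}|\le C\epsilon^{-1}h^{N/\alpha}=o(R_j^N).
$$
For large $j$, the $j$th annulus therefore contains a point where $u_\lambda-\psi<h$. Lemma 8(ii) then gives $u_\lambda-\psi\le t:=Ch$ on $B(0,2R_j)$, with $C$ independent of $\epsilon$.

Take $U:=B(0,R_j/2)$ and $\zeta:=(1-2|x|/R_j)_+$. On $U$ we have $\operatorname{dist}(x,F)\ge|x|-2R_{j+1}$. So the set in (3.14) lies in a ball of radius $Ch^{1/\alpha}$, and
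$$
\langle Au_\lambda-A\psi,\zeta\rangle\ge|B(0,s)|-C\epsilon.
$$
Moreover, $\|\zeta\|_V^p\le CR_j^{N-p}=Ch^{1-p}$ and $\int_U|\nabla\psi|^pdx\le CR_j^{\alpha_0}=Ch$. For small $\epsilon$, Step 2 gives $\mathcal E_{\lambda_j}(q)\ge c\lambda_j^{-1/\kappa_0}$ for all large $j$. After discarding finitely many indices, the first inequality of (ii) follows.

*Step 5: the $L^1$ bound.* For $0<\lambda\le\infty$, the minimum of $J_\lambda$ with control $tq$ is a concave function of $t$. It vanishes at $t=0$ and has the supergradient $-\int_\Omega fS_\lambda(tq)\,dx$ at $t$. Hence the energy error at $q$ is
$$
\mathcal G_\lambda=\int_0^1\int_\Omega f\,\big(S_\lambda(tq)-S(tq)\big)\,dx\,dt.
$$
Since $\mathcal E_\lambda(q)\le C\mathcal G_\lambda$ and $f$ is bounded, the second inequality of (ii) follows from the first.

(iii) Use Step 1 with $\alpha=1$ and one small cell with $d=2\rho>0$. Let $\Sigma$ be its inner sphere, and fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Sigma$. For a continuous, strictly increasing $\omega$ with $\omega(0)=0$, put
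$$
u^*:=\psi+\omega(\operatorname{dist}(\cdot,\Sigma)),\qquad t:=\omega(\epsilon/\lambda).
$$
The function $\psi+t\zeta$ violates the constraint only within distance $\epsilon/\lambda$ of $\Sigma$. Thus, as $\lambda\to\infty$,
$$
J_\lambda(\psi+t\zeta)\le J(\psi)-t\mu(\Sigma)+o(t)+C\epsilon t.
$$
For a small $\epsilon$ independent of $\omega$, and all large $\lambda$, we obtain
$$
c\,\omega(\epsilon/\lambda)\le\mathcal G_\lambda\le J(\psi)-J(u_\lambda)\le C\|\psi-u_\lambda\|_V .
$$
It remains to choose $\omega$ with $\omega(\epsilon/\lambda)\ge\sqrt{\sigma(\lambda)}$ for large $\lambda$. $\square$

***Remark 12*** Part (ii) shows that the exponent in the uniform estimate (3.7) does not improve even in the $L^1$ norm.

Lowering the power of the penalty need not accelerate convergence. For $k\le p$,
$$
k+(N-1)\Big(1-\frac kp\Big)=N-1+\frac kp\,(p+1-N).
$$
For the penalty of Example 5(ii) we have $n\le m<p$. Hence $\kappa$ is independent of $\delta$ if $N\le p+1$, while $\kappa_1$ increases with $\delta$ if $N>p+1$.

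## 4 Simultaneous distributed-boundary optimal control problems

This section turns the uniform estimates of Sect. 3 into a quantitative form of [4, Theorem 20]. The case $\lambda=\infty$ below is the control problem for the complementarity system itself.

**Problem 13** *Given $0<\lambda\le\infty$, find $q_\lambda\in\Lambda$ such that*
$$
L(S_\lambda q_\lambda,q_\lambda)=\mathcal M_\lambda:=\inf_{q\in\Lambda}L(S_\lambda q,q).
$$

We make the following assumption on the cost.

$\underline{H(L)}$: $L:V\times\Lambda\to\mathbb R$ is bounded from below and

(i) $L$ is sequentially lower semicontinuous for strong convergence in $V$ and weak convergence in $\Lambda$;

(ii) $\inf_{v\in V}L(v,q)\to\infty$ as $\|q\|_\Lambda\to\infty$;

(iii) $|L(v,q)-L(y,q)|\le C_R\|v-y\|_V$ whenever $\|v\|_V,\|y\|_V,\|q\|_\Lambda\le R$.

These are the conditions of [4], with continuity in the state replaced by local Lipschitz continuity. The gradient tracking cost of [4, Example 17] satisfies them.

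**Theorem 14** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$, $H(\Theta)$ and $H(L)$.*

(i) *Problem 13 has a solution for every $\lambda\in(0,\infty]$.*

(ii) *For all large $\lambda$ and every solution $q_\lambda$,*
$$
|\mathcal M_\lambda-\mathcal M_\infty|+\big|L(Sq_\lambda,q_\lambda)-\mathcal M_\infty\big|\le C\lambda^{-1/(\bar p\kappa)}.\tag{4.1}
$$

(iii) *Let $p\ge2$ and $\Theta_+\le C\Theta$, and let $\Gamma_2$ have an interior point relative to $\Gamma$. Then there are $a,g,\phi,u_*,u^*,L$ satisfying the hypotheses such that $\limsup_{\lambda\to\infty}\lambda^\tau|\mathcal M_\lambda-\mathcal M_\infty|=\infty$ for every $\tau>1/(p\kappa)$.*

***Proof*** (i) Let $\ell,\ell'$ be the linear functionals belonging to controls $q,q'$ in a bounded set. Adding the two inequalities (3.2) gives
$$
\mathcal D(S_\lambda q,S_\lambda q')\le C\|\ell-\ell'\|_{V^*}.
$$
The embedding of $V$ into $L^p(\Omega)\times L^p(\Gamma_2)$ is compact, and so is its adjoint. By (2.4), $S_\lambda$ maps weakly convergent sequences to strongly convergent ones. The direct method now applies, as in [4, Theorem 18].

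(ii) We have $\mathcal M_\lambda\le L(S_\lambda0,0)\le C$. By $H(L)$(ii), all optimal controls, for all $\lambda$, lie in one ball of $\Lambda$. On this ball, Theorem 9(i) gives
$$
|L(S_\lambda q,q)-L(Sq,q)|\le e_\lambda:=C\lambda^{-1/(\bar p\kappa)}.
$$
Therefore
$$
\mathcal M_\infty\le L(Sq_\lambda,q_\lambda)\le\mathcal M_\lambda+e_\lambda\le L(S_\lambda q_\infty,q_\infty)+e_\lambda\le\mathcal M_\infty+2e_\lambda,\tag{4.2}
$$
which proves (4.1).

(iii) Take the data of Theorem 11(i) if $\kappa=\kappa_1$. Otherwise take those of Theorem 11(ii) with $\sigma(\lambda)=1/\log(2+\lambda)$. Let $R$ bound the norms of the controls used there, and set
$$
L(v,q):=(\|q\|_\Lambda-R)_+-\min\{1,\|v-Sq\|_V\}.
$$
By the continuity of $S$ proved in (i), this cost satisfies $H(L)$. We have $\mathcal M_\infty=0$, while $\mathcal M_\lambda\le-\min\{1,\mathcal E_\lambda(q)^{1/p}\}$ whenever $\|q\|_\Lambda\le R$. Theorem 11 gives the assertion. $\square$

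For tracking costs the rate is better, because the optimal controls turn out to be uniformly bounded.

**Theorem 15** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$ and $H(\Theta)$, with $g_0,\phi_0$ bounded. Suppose that, for some $\gamma>0$, one of the following holds:*

(a) *$s\mapsto g(x,s)-\gamma s$ is nondecreasing for a.e. $x$;*

(b) *$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge\gamma|\xi-\xi'|^2$ for a.e. $x$ and all $\xi,\xi'$.*

*Let $z_d\in L^\infty(\Omega)$, $1\le r\le p$, and*
$$
L(v,q):=\int_\Omega|v-z_d|^rdx+\frac1{p'}\|q\|_\Lambda^{p'}.
$$
*Then there are $M,\lambda_1$ such that every solution of Problem 13 with $\lambda_1\le\lambda\le\infty$ satisfies $\|q_\lambda\|_\infty\le M$. Moreover, for $\lambda_1\le\lambda<\infty$,*
$$
|\mathcal M_\lambda-\mathcal M_\infty|+\big|L(Sq_\lambda,q_\lambda)-\mathcal M_\infty\big|\le C\lambda^{-1/\kappa_0}.
$$

***Proof*** The cost satisfies $H(L)$, so optimal controls exist. We first show that
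$$
\|S_\lambda q-S_\lambda q'\|_1\le C\|q-q'\|_1\qquad(q,q'\in\Lambda,\ 0<\lambda\le\infty).\tag{4.3}
$$
Put $y:=S_\lambda q$, $y':=S_\lambda q'$, $e:=y-y'$, $z:=T_ke$ and $d:=\|q-q'\|_1$. Test (3.2) with $y-z/2$ and $y'+z/2$, respectively. Adding and using (2.6) for the penalty gives
$$
\tfrac12\langle Ay-Ay',z\rangle+\big[\Phi(y)+\Phi(y')-\Phi(y-z/2)-\Phi(y'+z/2)\big]\le\tfrac12kd.
$$
Both terms on the left are nonnegative.

In case (a), the bracket is at least $\frac\gamma2\int_\Omega(ez-z^2/2)\,dx\ge\frac\gamma4\int_\Omega ez\,dx$. Dividing by $k$ and letting $k\to0$ gives (4.3).

In case (b), we obtain $\gamma\|\nabla T_ke\|_2^2\le kd$. Sobolev's inequality with some exponent $s>2$ yields $|\{|e|>k\}|\le(Cd/k)^{s/2}$. Integrating over $k>d$, and using the bound $|\Omega|$ for $k\le d$, gives (4.3) again.

Now let $M_0:=1+\max\{\|z_d\|_\infty,\|u_*\|_\infty,\|u^*\|_\infty\}$ and $\widetilde L(v,q):=L(T_{M_0}v,q)\le L(v,q)$. By (4.3), the tracking term of $\widetilde L(S_\lambda q,q)$ is Lipschitz in $q$ for the norm $\|\cdot\|_1$, with a constant $C_3$ independent of $\lambda$. Choose $M$ with $M^{p'-1}=C_3+1$. Since
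$$
\tfrac1{p'}\big(|t|^{p'}-|T_Mt|^{p'}\big)\ge M^{p'-1}|t-T_Mt|\qquad(t\in\mathbb R),
$$
every $q\in\Lambda$ satisfies
$$
\widetilde L(S_\lambda T_Mq,T_Mq)\le L(S_\lambda q,q)-\|q-T_Mq\|_1.
$$

By Theorem 9(ii), there is $\lambda_1$, independent of $q$, such that $|S_\lambda T_Mq|\le M_0$ for $\lambda_1\le\lambda\le\infty$. For these $\lambda$, the left side equals $L(S_\lambda T_Mq,T_Mq)$. An optimal control must therefore satisfy $q_\lambda=T_Mq_\lambda$.

Finally, on the set $\|q\|_\infty\le M$, Theorem 9(ii) gives $|L(S_\lambda q,q)-L(Sq,q)|\le C\lambda^{-1/\kappa_0}$. The chain (4.2), with this value of $e_\lambda$, completes the proof. $\square$
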